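\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Or}{\mathcal{S}}

\title{Upper and lower complexity bounds for multiobjective conditional gradient methods with inexact subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive generalized conditional gradient method of Gebrie and Fukuda solves each subproblem only to a relative accuracy $\sigma$, and its $O(1/k)$ rate carries a factor $\sigma^{-2}$. We study how far this factor can be reduced by calling the inexact solver repeatedly. Consider convex composite problems with $m$ objectives, smoothness constant $L$ and diameter $D$, in which no objective can decrease by more than $B$. The task is to find a point with merit value at most $\mu$ that is no worse than the starting point in any objective. Consider methods that stay in the convex hull of the starting point and the solver's answers, keep their iterates in the initial level set, and start each subproblem afresh from the current iterate. We prove that their optimal worst-case number of solver calls is
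\[
\Theta\Big(\frac{LD^2}{\sigma\mu}\min\Big\{m\ln\Big(1+\frac B\mu\Big),\frac1\sigma\Big\}\Big)
\]
whenever $m\ge3$, $\sigma\le1/12$, $72\mu\le B\le LD^2$ and $\mu\le10^{-4}LD^2/\min\{m,1/\sigma\}^2$. In this class the factor $\sigma^{-2}$ can therefore be reduced at moderate accuracy, but it is optimal at high accuracy already for three objectives. For methods restricted only by the convex hull, we prove a lower bound with $\min\{\sqrt m,1/\sigma\}$ in place of the minimum above, assuming in addition that $B\ge2\sqrt m\,\mu$.
\end{abstract}

\section{Introduction}

In multiobjective optimization several objectives are minimized together, and the solutions are points at which they cannot all be improved. Descent methods, such as the steepest descent method of \cite{FS}, approach these points without fixing weights in advance. They also return a point that is at least as good as the starting point in every objective.

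The Frank--Wolfe, or conditional gradient, method \cite{FW} was extended to smooth multiobjective problems in \cite{AFP1} and to composite ones in \cite{AFP2}. Its rate on convex problems is $O(1/k)$, and faster rates hold under additional curvature \cite{GGM}. In these works a min--max subproblem is solved exactly at every iteration. Gebrie and Fukuda \cite{GF}, building on the normalized directions of Gabidullina \cite{Gab}, proposed an adaptive method that may use any feasible point attaining a fraction $\sigma$ of the optimal value of the subproblem. They proved the rate $O(1/(\sigma^2k))$ for the merit function of \cite{TFY}, and described the order $1/k$ as the best achievable.

The order in $k$ is settled by the scalar lower bounds for exact oracles \cite{Jaggi,Lan}, so what remains is the dependence on $\sigma$. The same factor $\sigma^{-2}$ appears in scalar analyses with multiplicative errors \cite{LJSP,PNAJ} and with weak separation \cite{BPZ}. For one objective there is an elementary way around it. Restarting the solver $\lceil1/\sigma\rceil$ times from its own answer raises the accuracy to $1-1/e$; related uses of an augmentation oracle appear in \cite[Section 6]{BPZ}. With several objectives this amplification fails. The solver may overshoot in one objective and leave no common improvement for the restart to find (Example~\ref{ex:stall}). Multiobjective lower bounds obtained by embedding scalar instances, as in \cite{Sam}, do not see this effect. To the best of our knowledge, its cost has not been determined.

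Here we determine this cost for a class that we call level-set methods (Definition~\ref{def:methods}). Such a method may choose each iterate anywhere in the convex hull of the points known so far, provided that no objective exceeds its initial value. It may call the solver any number of times per iteration, starting from the current iterate. Write $\Lambda=\ln(1+B/\mu)$, with the notation of the abstract. Our contributions are the following.
\begin{itemize}
\item We add an inner loop to the first step of the method of \cite{GF}. For $\mu\le LD^2/2$, the resulting method needs $O(m\Lambda LD^2/(\sigma\mu))$ solver calls (Theorem~\ref{thm:upper}). The analysis uses the product of the remaining decreases of the objectives as a potential.
\item For $m\ge3$, and in the parameter range given in the abstract, every level-set method needs $\Omega(\min\{m\Lambda,1/\sigma\}LD^2/(\sigma\mu))$ calls (Theorem~\ref{thm:level} and Corollary~\ref{cor:tight}). Both the factor $m$ and the logarithm are thus necessary, up to the point where the original method becomes optimal.
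\item For $m\ge3$, $\sigma\le1/2$, $\mu\le LD^2/64$ and $B\ge2\sqrt m\,\mu$, every method that stays in the convex hull of the known points needs $\Omega(\min\{\sqrt m,1/\sigma\}LD^2/(\sigma\mu))$ calls (Theorem~\ref{thm:hull}). This bound covers warm starts and iterates outside the level set.
\end{itemize}
The lower bounds concern a worst-case solver, and outputs that are no worse than the starting point in any objective.

Section~\ref{sec:prelim} fixes the problem class. Section~\ref{sec:oracle} introduces the inexact solver and the classes of methods. The algorithm is stated in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:upper}. Section~\ref{sec:lower} contains the examples that give the lower bounds.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors and $\mathbf 1$ for the vector of ones. The relation $\preceq$ is the componentwise order. We consider the problem
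\begin{equation}\label{prob}
\min_{x\in\Omega}\ \V(x):=(\V_1(x),\dots,\V_m(x)),\qquad \V_i:=f_i+g_i,
\end{equation}
together with a starting point $x_0\in\Omega$.

\begin{assumption}\label{ass}\leavevmode
\begin{description}
\item[(A1)] The set $\Omega\subset\R^n$ is compact and convex, with diameter at most $D$.
\item[(A2)] Each $f_i\colon\R^n\to\R$ is convex and has an $L$-Lipschitz gradient.
\item[(A3)] Each $g_i$ is convex and Lipschitz continuous on $\Omega$.
\item[(A4)] $\V_i(x_0)-\min_\Omega\V_i\le B$ for $i=1,\dots,m$.
\end{description}
\end{assumption}

We denote by $\mathcal P(m,L,D,B)$ the class of all such problems, in all dimensions $n$. Every problem treated in \cite{GF} belongs to one of these classes. The merit function of \cite{TFY} is
\[
u_0(x):=\max_{y\in\Omega}\ \min_{i}\ \big(\V_i(x)-\V_i(y)\big).
\]
It is nonnegative and vanishes exactly at the weakly Pareto optimal points. Moreover, for $x,x'\in\Omega$ and $c\in\R$,
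\begin{equation}\label{eq:mono}
\V(x')\preceq\V(x)-c\mathbf 1\quad\Longrightarrow\quad u_0(x')\le u_0(x)-c.
\end{equation}

\begin{definition}
Let $\mu>0$. A point $x\in\Omega$ is a \emph{$\mu$-solution} if $\V(x)\preceq\V(x_0)$ and $u_0(x)\le\mu$.
\end{definition}

Throughout the paper, $\Lambda:=\ln(1+B/\mu)$.

\section{Inexact Solutions of the Subproblem}\label{sec:oracle}

To describe restarts, we separate the point $x$ at which the smooth parts are linearized from the point $z$ at which the solver starts. For $x,z,y\in\Omega$, define the \emph{gains} and the \emph{gap} by
\[
\Delta_i(x;z,y):=\langle\nabla f_i(x),z-y\rangle+g_i(z)-g_i(y),\qquad
\Gamma(x;z):=\max_{y\in\Omega}\ \min_i\ \Delta_i(x;z,y).
\]
The choice $y=z$ shows that $\Gamma(x;z)\ge0$. The criticality measure used in \cite{GF} is $\theta(x):=-\Gamma(x;x)$. Each gain is concave in $y$, and
\begin{equation}\label{eq:add}
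\Delta_i(x;z,y')=\Delta_i(x;z,y)+\Delta_i(x;y,y').
\end{equation}

\begin{definition}
Let $0<\sigma\le1$. A \emph{$\sigma$-solver} is a map $\Or\colon\Omega\times\Omega\to\Omega$ such that
\begin{equation}\label{eq:solver}
\min_i\Delta_i\big(x;z,\Or(x,z)\big)\ge\sigma\,\Gamma(x;z)\qquad\text{for all }x,z\in\Omega.
\end{equation}
\end{definition}

For $z=x$, this is the requirement in STEP 1 of the algorithm of \cite{GF}, in the form under which its rates are proved. For $z\ne x$, it is the same requirement at the point $z$, for the problem in which each $f_i$ is replaced by its linearization at $x$.

\begin{lemma}\label{lem:basic}
For all $x,y,z\in\Omega$, the following statements hold.
\begin{description}
\item[(a)] $\Delta_i(x;x,y)\ge\V_i(x)-\V_i(y)$ for all $i$. In particular, $u_0(x)\le\Gamma(x;x)$.
\item[(b)] $\Gamma(x;y)\le\Gamma(x;z)-\min_i\Delta_i(x;z,y)$. In particular, $\Gamma(x;\Or(x,z))\le(1-\sigma)\Gamma(x;z)$.
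\end{description}
\end{lemma}
\begin{proof}
Part (a) is the gradient inequality for $f_i$. For (b), apply \eqref{eq:add} to a point $y'$ that attains $\Gamma(x;y)$, and take the minimum over $i$.
\end{proof}

By part (b), restarts drive the gap to zero. If $m=1$, the gain and the remaining gap add up to $\Gamma(x;x)$, so the gain approaches its optimal value. The next example shows that this fails for $m=2$.

\begin{example}\label{ex:stall}
Let $\Omega=[0,1]^2$, $\V(x)=-x$ and $y=(\sigma,1)$. At $z=\lambda y$ with $\lambda\in[0,1]$, we have $\Gamma(0;z)=1-\lambda$ and $\min_i\Delta_i(0;z,y)=\sigma(1-\lambda)$. Hence $y$ is a valid answer from every starting point on the segment $[0,y]$. The common gain over the origin then stays equal to $\sigma$, although $\Gamma(0;0)=1$.
\end{example}

In this example one objective receives a large gain. The following lemma shows that this always happens once the gap has been halved.

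\begin{lemma}\label{lem:key}
Let $x,y\in\Omega$ satisfy $\Gamma(x;y)\le\frac12\Gamma(x;x)$. Then, for every $\bar x\in\Omega$, there is an index $i$ with
\[
\Delta_i(x;x,y)\ge\tfrac14\big(\V_i(x)-\V_i(\bar x)+\Gamma(x;x)\big).
\]
\end{lemma}
\begin{proof}
Let $y^*$ attain $\Gamma(x;x)$, and put $y':=\frac34y^*+\frac14\bar x$. Concavity and Lemma~\ref{lem:basic}(a) give
\[
\Delta_i(x;x,y')\ge\tfrac34\Gamma(x;x)+\tfrac14\big(\V_i(x)-\V_i(\bar x)\big)\qquad\text{for all }i.
\]
By the definition of $\Gamma(x;y)$, some index $i$ satisfies $\Delta_i(x;y,y')\le\frac12\Gamma(x;x)$. Subtracting this inequality and using \eqref{eq:add} proves the claim.
\end{proof}

We now define the methods to which the lower bounds apply.

\begin{definition}\label{def:methods}\leavevmode
\begin{description}
\item[(a)] A \emph{hull method} chooses both arguments of each call $\Or(x,z)$, and also its output, in the convex hull of $x_0$ and the answers received so far.
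\item[(b)] A \emph{level-set method} is a hull method whose calls are grouped into iterations. In iteration $k=0,1,\dots$, it chooses $x_k$ in the convex hull of $x_0$ and the earlier answers, subject to $\V(x_k)\preceq\V(x_0)$. It then makes one or more calls $\Or(x_k,z)$. Each $z$ lies in the convex hull of $x_k$ and the answers already received in iteration $k$.
\end{description}
\end{definition}

\begin{remark}\label{rem:model}\leavevmode
\begin{description}
\item[(a)] Only solver calls are counted. Subject to Definition~\ref{def:methods}, a method may be randomized and may use any information about the problem.
\item[(b)] The method of \cite{GF} is a level-set method. So are its variants with other step sizes, with away steps, or with reoptimization over all earlier answers, as long as their iterates stay in the initial level set. Starting the solver from an answer of an earlier iteration is in general allowed only for hull methods.
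\item[(c)] The solver is applied to linearizations of \eqref{prob}. Methods that call it on other data, such as a weighted sum of the objectives, are outside both classes.
\end{description}
\end{remark}

\section{The Proposed Algorithm and Its Properties}\label{sec:alg}

In the following algorithm, STEPS 2--4 are those of Gebrie and Fukuda \cite{GF}. Only STEP 1 is changed, and the choice $J=1$ gives their method.

\par\noindent\rule{\textwidth}{1pt}
\begin{alg}\label{alg}
\textbf{Adaptive generalized conditional gradient method with restarts}

\noindent Choose $\mu>0$, an integer $J\ge1$, $0<\beta<\frac12$ and $0<\varepsilon_0<L/2$. Put $q:=1-2\beta$ and $k:=0$.
\begin{description}
\item[STEP 1.] Set $z_0:=x_k$. For $j=1,2,\dots$, compute
\[
z_j:=\Or(x_k,z_{j-1}),\qquad \delta_j:=\min_i\Delta_i(x_k;z_{j-1},z_j),
\]
until $\delta_j\le\sigma\mu/2$ or $j=J$. Let $n_k$ be the last value of $j$. Put $y_k:=z_{n_k}$ and $t_k:=\min_i\Delta_i(x_k;x_k,y_k)$. If $t_k=0$, stop.
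\item[STEP 2.] Put $d_k:=\xi_k(y_k-x_k)$, where $\xi_k:=\min\{1,\ t_k/(\varepsilon_k\|y_k-x_k\|^2)\}$.
\item[STEP 3.] Let $l_k$ be the least integer $l\ge1$ such that
\[
\V_i(x_k)-\V_i(x_k+q^ld_k)\ge q^l\beta\big(\Delta_i(x_k;x_k,x_k+d_k)+\varepsilon_k\|d_k\|^2\big)\qquad\text{for all }i.
\]
\item[STEP 4.] Put $x_{k+1}:=x_k+q^{l_k}d_k$ and $\varepsilon_{k+1}:=\varepsilon_kq^{1-l_k}$. Increase $k$ and return to STEP 1.
\end{description}
\end{alg}
\par\noindent\rule{\textwidth}{1pt}

\medskip
We write $\Gamma_k:=\Gamma(x_k;x_k)$ and $\gamma_k:=q^{l_k}\xi_k$, so that $x_{k+1}=x_k+\gamma_k(y_k-x_k)$. By \eqref{eq:add} and \eqref{eq:solver}, all $\delta_j$ are nonnegative and
\begin{equation}\label{eq:tk}
t_k\ge\delta_1+\dots+\delta_{n_k}\ge\sigma\Gamma_k.
\end{equation}
Hence the algorithm stops only if $\theta(x_k)=0$. The line search tests each objective against its own gain, and the next lemma makes use of this.

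\begin{lemma}\label{lem:step}
If $t_k>0$, then STEP 3 terminates and the following statements hold.
\begin{description}
\item[(a)] $\V_i(x_k)-\V_i(x_{k+1})\ge\beta\gamma_k\Delta_i(x_k;x_k,y_k)\ge\beta\gamma_kt_k$ for all $i$.
\item[(b)] $\gamma_k\ge\min\{q,\ 2q^2t_k/(LD^2)\}$.
\end{description}
\end{lemma}
\begin{proof}
Put $a_i:=\Delta_i(x_k;x_k,x_k+d_k)$. Concavity and STEP 2 give
\begin{equation}\label{eq:ai}
a_i\ge\xi_k\Delta_i(x_k;x_k,y_k)\ge\xi_kt_k\ge\varepsilon_k\|d_k\|^2.
\end{equation}
For $\lambda\in(0,1]$, the descent lemma and the convexity of $g_i$ yield
\[
\V_i(x_k)-\V_i(x_k+\lambda d_k)\ge\lambda a_i-\tfrac L2\lambda^2\|d_k\|^2.
\]
By \eqref{eq:ai}, we have $(1-\beta)a_i-\beta\varepsilon_k\|d_k\|^2\ge q\xi_kt_k$. The test in STEP 3 is therefore passed whenever $Lq^l\|d_k\|^2\le2q\xi_kt_k$. So STEP 3 terminates, and (a) follows from the test and \eqref{eq:ai}.

If $l_k>1$, the test failed for $l_k-1$, so $Lq^{l_k}\|d_k\|^2>2q^2\xi_kt_k$. Since $\|d_k\|\le\xi_kD$, this gives $\gamma_k>2q^2t_k/(LD^2)$. Together with \eqref{eq:ai}, it also gives $q^{l_k}>2q^2\varepsilon_k/L$, that is, $\varepsilon_{k+1}<L/(2q)$. If $l_k=1$, then $\varepsilon_{k+1}=\varepsilon_k$. By induction, $\varepsilon_k\le L/(2q)$ for all $k$. In the case $l_k=1$ we thus obtain $\gamma_k=q\xi_k\ge\min\{q,2q^2t_k/(LD^2)\}$, which completes the proof of (b).
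\end{proof}

In particular, Algorithm~\ref{alg} is a level-set method. The next lemma says that the common gain grows in proportion to the number of calls, and that the inner loop halves the gap.

\begin{lemma}\label{lem:inner}
Let $J=\lceil1/\sigma\rceil$ and $\Gamma_k>\mu$. Then $t_k\ge n_k\sigma\mu/2$ and $\Gamma(x_k;y_k)\le\Gamma_k/2$.
\end{lemma}
\begin{proof}
We have $\delta_1>\sigma\mu$, and $\delta_j>\sigma\mu/2$ for $j<n_k$. So \eqref{eq:tk} gives the first inequality.

For the second we use Lemma~\ref{lem:basic}(b). If $\delta_{n_k}\le\sigma\mu/2$, then
\[
\Gamma(x_k;y_k)\le\Gamma(x_k;z_{n_k-1})\le\delta_{n_k}/\sigma\le\mu/2<\Gamma_k/2.
\]
Otherwise $n_k=J$, and $\Gamma(x_k;y_k)\le(1-\sigma)^J\Gamma_k\le\Gamma_k/2$.
\end{proof}

\section{Complexity Analysis}\label{sec:upper}

Part (a) of the next theorem follows from the usual conditional gradient recursion; compare \cite{AFP2,GF,PNAJ}. We include it to have constants that depend only on the problem class. Part (b) is the new bound.

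\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, let $\Or$ be any $\sigma$-solver, and let $0<\mu\le LD^2/2$. Then Algorithm~\ref{alg} reaches an iterate $x_K$ with $\theta(x_K)\ge-\mu$. This iterate and all later ones are $\mu$-solutions. For the first such $K$, the number of calls $N=n_0+\dots+n_{K-1}$ satisfies the following bounds.
\begin{description}
\item[(a)] If $J=1$, then $\displaystyle N\le\frac2{\beta q^2}\Big(\frac{LD^2}{\sigma^2\mu}+\frac\Lambda\sigma\Big)$.
\item[(b)] If $J=\lceil1/\sigma\rceil$, then $\displaystyle N\le\frac4{\beta q^2}\cdot\frac{LD^2}{\sigma\mu}\,m\Lambda$.
\end{description}
\end{theorem}
\begin{proof}
The statement on $\mu$-solutions follows from Lemma~\ref{lem:basic}(a), Lemma~\ref{lem:step}(a) and \eqref{eq:mono}. Now let $K$ be any index such that $\Gamma_k>\mu$ for all $k<K$.

Put $U_k:=u_0(x_k)+\mu\in[\mu,B+\mu]$. For $k<K$ we have $\Gamma_k\ge U_k/2$, so $t_k\ge\sigma U_k/2$ by \eqref{eq:tk}. Lemma~\ref{lem:step} and \eqref{eq:mono} give
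\[
U_k-U_{k+1}\ge\frac{\beta q^2}2\min\Big\{\sigma U_k,\ \frac{\sigma^2U_k^2}{LD^2}\Big\}.
\]
Thus each iteration lowers $\ln U_k$ by at least $\beta q^2\sigma/2$, or raises $1/U_k$ by at least $\beta q^2\sigma^2/(2LD^2)$. Both sequences are monotone, and their total variations are at most $\Lambda$ and $1/\mu$, respectively. So $K$ is at most the bound in (a), for every $J$. This proves that the required iterate is reached. It also proves (a), because $N=K$ when $J=1$.

For (b), put
\[
E_i^k:=\V_i(x_k)-\V_i(x_K)+\mu\in[\mu,B+\mu],\qquad 0\le k\le K.
\]
Each $E_i^k$ is nonincreasing in $k$. Let $k<K$. By Lemma~\ref{lem:inner}, we may apply Lemma~\ref{lem:key} with $\bar x=x_K$. It gives an index $i$ with $\Delta_i(x_k;x_k,y_k)\ge E_i^k/4$. For this index, Lemma~\ref{lem:step}(a) yields $E_i^{k+1}\le(1-\beta\gamma_k/4)E_i^k$. Therefore
\[
\prod_{i=1}^mE_i^{k+1}\le\exp\Big(-\frac{\beta\gamma_k}4\Big)\prod_{i=1}^mE_i^k,
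\qquad\text{and so}\qquad
\sum_{k<K}\gamma_k\le\frac{4m\Lambda}\beta.
\]
On the other hand, $n_k\sigma\le2$ and $\mu\le LD^2/2$. Hence Lemmas~\ref{lem:step}(b) and~\ref{lem:inner} give $\gamma_k\ge q^2n_k\sigma\mu/(LD^2)$. Summing over $k<K$ proves (b).
\end{proof}

\section{Worst-Case Examples}\label{sec:lower}

Both examples in this section have $g_i=0$. In each, the problem and the solver are fixed before the method is chosen.

We construct the examples with $1$-Lipschitz gradients and diameter at most some constant $D_0$. To obtain prescribed values of $L$ and $D$, replace $\Omega$ by $(D/D_0)\Omega$ and $\V$ by
\begin{equation}\label{eq:scale}
x\mapsto\frac{LD^2}{D_0^2}\,\V\Big(\frac{D_0}Dx\Big).
\end{equation}
This multiplies all gains, gaps and merit values by $LD^2/D_0^2$, and it preserves \eqref{eq:solver}.

As in the sparsity bounds of \cite{Jaggi,Lan}, each new answer uses a new coordinate, and one objective penalizes these coordinates quadratically. The remaining objectives are designed to keep restarts from helping.

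\subsection{Level-set methods}

We need a smooth version of $(\max_\ell w_\ell)^2/(2-\tau)$. Like the smoothed maxima in \cite{GN}, its gradient ignores the coordinates that lie well below the maximum. In addition, increasing $\tau$ has a cost comparable to the function value, however small that value is. For an integer $R\ge1$, let
\[
\mathcal A:=\Big\{(b,a)\in\R\times\R^R_+:\ b\ge\Big(\sum_\ell a_\ell\Big)^2\Big\},
\]
and define
\[
h(\tau,w):=\max_{(b,a)\in\mathcal A}\Big\{b(\tau-2)+\langle a,w\rangle-\tfrac12b^2-\tfrac12\|a\|^2\Big\}.
\]
Up to a translation, $h$ is the conjugate of a closed $1$-strongly convex function. Hence $h$ is convex on $\R\times\R^R$, its gradient is $1$-Lipschitz, and $\nabla h(\tau,w)$ is the maximizing pair $(b,a)$; see \cite{BC}.

\begin{lemma}\label{lem:h}
Let $\tau\in[0,1]$, $w\in[0,1]^R$, $M:=\max_\ell w_\ell$ and $(b,a):=\nabla h(\tau,w)$. Then the following statements hold.
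\begin{description}
\item[(a)] $M^2/12\le h(\tau,w)\le M^2/4$.
\item[(b)] If $M>0$, then $b\ge M^2/36$ and $2b\le\langle a,w\rangle\le6b$.
\item[(c)] If $M>0$ and $a_\ell>0$, then $w_\ell>2M/3$.
\end{description}
\end{lemma}
\begin{proof}
For a pair in $\mathcal A$ with $s:=\sum_\ell a_\ell$, the expression being maximized is at most $sM-s^2\le M^2/4$. If $w_\ell=M$, the pair $(M^2/36,(M/6)e_\ell)$ gives at least $M^2(-\frac1{18}+\frac16-\frac1{36})=M^2/12$. This proves (a).

The expression is decreasing in $b\ge0$, so the maximizing pair has $b=s^2$. Hence $a$ maximizes
\[
\langle a,w\rangle-\tfrac12\|a\|^2-(2-\tau)s^2-\tfrac12s^4
\]
over $\R^R_+$. The optimality conditions are
\[
a_\ell=\max\{w_\ell-\eta,0\},\qquad\text{where }\eta:=2(2-\tau)s+2s^3.
\]
Let $M>0$. Then $s>0$, since $s=0$ would give $\eta=0$ and $a=w\ne0$. Thus $2s\le\eta<M\le1$. It follows that $s\le\frac12$ and $\eta\le5s$. Also,
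\[
M=\eta+\max_\ell a_\ell\le\eta+s\le\min\{6s,\tfrac32\eta\}.
\]
Since $a_\ell>0$ implies $w_\ell>\eta$, this proves (c). It also gives $b=s^2\ge M^2/36$ and $2s^2\le\eta s\le\langle a,w\rangle\le Ms\le6s^2$, which is (b).
\end{proof}

\begin{example}\label{ex:level}
Let $\sigma\le1/12$, let $\nu,R\ge1$ be integers, and let $\kappa>0$ satisfy $36\nu\kappa4^R\le1$. Put
\[
Q:=\min\{\nu R,1/\sigma\},\qquad N:=\Big\lfloor\frac Q{864\kappa\sigma}\Big\rfloor,\qquad
\rho_\ell:=12\sqrt\kappa\,2^{R-\ell}\quad(\ell=1,\dots,R).
\]
Then $\kappa\le1/144$ and $\nu\rho_1^2\le1$. The variable is
\[
x=(\tau,p,v,w^1,\dots,w^\nu)\in\R\times\R^\nu\times\R^{N+1}\times(\R^R)^\nu.
\]
The starting point is $x_0=(0,0,0,\rho,\dots,\rho)$, and
\[
\Omega:=\big\{x:\ 0\le\tau\le1,\ \ \|p\|^2+\|v\|^2\le4,\ \ 0\preceq w^i\preceq\rho\ \text{ for all }i\big\}.
\]
The $\nu+2$ objectives are
\[
\V_i(x)=h(\tau,w^i)\quad(i\le\nu),\qquad
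\V_{\nu+1}(x)=-\kappa\tau,\qquad
\V_{\nu+2}(x)=-\kappa\tau+\tfrac12\big(\|p\|^2+\|v\|^2\big).
\]
They are convex with $1$-Lipschitz gradients. The squared diameter of $\Omega$ is at most $1+16+\frac43<25$. By Lemma~\ref{lem:h}(a), no objective can fall more than $\rho_1^2/4=9\kappa4^R$ below its value at $x_0$.
\end{example}

Each block $w^i$ has $R$ scales. One answer will clear a bounded number of scales in one block. The vector $p$ records which blocks have been served, and its penalty forces a method to serve all of them almost equally.

To define the solver, call $x\in\Omega$ \emph{regular} if
\[
\tau\le\tfrac12,\qquad\|p\|^2+\|v\|^2\le\tfrac14,\qquad\max_\ell w^i_\ell\ge6\sqrt\kappa\ \text{ for all }i,
\]
and $v$ has a zero coordinate. For a regular point $x$, put $(b_i,a^i):=\nabla h(\tau,w^i)$. Let $\hat w^i$ agree with $w^i$ on the support of $a^i$ and be zero elsewhere. Lemma~\ref{lem:h} gives
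\begin{equation}\label{eq:facts}
b_i\ge\kappa,\qquad 2b_i\le\langle a^i,\hat w^i\rangle=\langle a^i,w^i\rangle\le6b_i,\qquad\sum_\ell\frac{\hat w^i_\ell}{\rho_\ell}\le3.
\end{equation}
To see the last inequality, let $M=\max_\ell w^i_\ell$. By Lemma~\ref{lem:h}(c), only indices with $\rho_\ell>2M/3$ contribute. Their terms are at most $M/\rho_\ell<3/2$, and these bounds form a geometric sequence with ratio $2$.

Let $i^*$ be the first index that minimizes $p_i$, and let $j^*$ be the first index with $v_{j^*}=0$. Define
\[
d(x):=\Big(6\sigma,\ e_{i^*}-\tfrac1\nu\mathbf 1,\ e_{j^*},\ -c_1\hat w^1,\dots,-c_\nu\hat w^\nu\Big),\qquad
c_i:=\begin{cases}1,&i=i^*,\\6\sigma,&i\ne i^*.\end{cases}
\]
Put $\Or(x,z):=x+d(x)$ if $x$ is regular and $z$ lies on the segment $[x,x+d(x)]$. For every other pair, let $\Or(x,z)$ be a point that attains $\Gamma(x;z)$.

\begin{lemma}\label{lem:valid}
The map $\Or$ is a $\sigma$-solver for Example~\ref{ex:level}.
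\end{lemma}
\begin{proof}
Let $x$ be regular, $y:=x+d(x)$, and $z:=x+\lambda d(x)$ with $\lambda\in[0,1]$. Since $6\sigma\le\frac12$ and $\frac12+\sqrt2\le2$, we have $y\in\Omega$.

We first bound the gains. For $i\le\nu$, the inequality $c_i\ge6\sigma$ and \eqref{eq:facts} give
\[
\Delta_i(x;x,y)=c_i\langle a^i,\hat w^i\rangle-6\sigma b_i\ge6\sigma b_i\ge6\sigma\kappa.
\]
Next, $\Delta_{\nu+1}(x;x,y)=6\sigma\kappa$. By the choice of $i^*$ and $j^*$,
\[
\Delta_{\nu+2}(x;x,y)=6\sigma\kappa-\Big(p_{i^*}-\frac1\nu\sum_ip_i\Big)-v_{j^*}\ge6\sigma\kappa.
\]
Since $y-z=(1-\lambda)(y-x)$, it follows that $\min_i\Delta_i(x;z,y)\ge6\sigma\kappa(1-\lambda)$.

It remains to show that $\Gamma(x;z)\le6\kappa(1-\lambda)$. Let $y'$ attain $\Gamma(x;z)$, and let $\zeta$ be the $\tau$-coordinate of $y'-z$. The block $i^*$ of $y'$ is nonnegative, and the block $i^*$ of $z$ equals $w^{i^*}-\lambda\hat w^{i^*}$. Hence \eqref{eq:facts} yields
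\[
0\le\Delta_{i^*}(x;z,y')\le(1-\lambda)\langle a^{i^*},w^{i^*}\rangle-b_{i^*}\zeta\le b_{i^*}\big(6(1-\lambda)-\zeta\big).
\]
Since $b_{i^*}>0$, we conclude that $\Gamma(x;z)\le\Delta_{\nu+1}(x;z,y')=\kappa\zeta\le6\kappa(1-\lambda)$.
\end{proof}

The next lemma describes the points that a method can reach. For $x\in\Omega$, put
\[
S(x):=\sum_jv_j,\qquad\Phi_i(x):=\sum_\ell\Big(1-\frac{w^i_\ell}{\rho_\ell}\Big).
\]
Let $\mathcal C_k$ be the set of all $x\in\Omega$ such that
\begin{equation}\label{eq:inv}
v\succeq0,\qquad v_j=0\ \ (j>k),\qquad\tau=6\sigma S(x),\qquad
\Phi_i(x)\le3\Big(p_i+\frac{S(x)}\nu+\tau\Big)\ \ (i\le\nu).
\end{equation}
These sets are convex, increase with $k$, and contain $x_0$.

\begin{lemma}\label{lem:inv}
Let $k\le N$, and let $x\in\mathcal C_k$ satisfy $\V(x)\preceq\V(x_0)$. Then the following statements hold.
\begin{description}
\item[(a)] The point $x$ is regular, and $u_0(x)>\kappa/2$.
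\item[(b)] $x+d(x)\in\mathcal C_{k+1}$.
\end{description}
\end{lemma}
\begin{proof}
Write $S=S(x)$. The inequality $\V_{\nu+2}(x)\le0$ means that
\[
\|p\|^2+\|v\|^2\le2\kappa\tau=12\kappa\sigma S.
\]
Since $S^2\le N\|v\|^2$, we get $S\le12\kappa\sigma N\le Q/72$. Consequently,
\[
\tau\le\frac1{12},\qquad\frac S\nu\le\frac R{72},\qquad\|p\|^2+\|v\|^2\le\frac\kappa6\le\frac1{24^2}.
\]
By \eqref{eq:inv}, we have $\Phi_i(x)\le\frac18+\frac R{24}+\frac14<\frac R2$ for every $i\le\nu$. So each block has a coordinate with $w^i_\ell>\rho_\ell/2\ge6\sqrt\kappa$. As $v_{N+1}=0$, the point $x$ is regular.

Now compare $x$ with $\bar x:=(1,0,\dots,0)\in\Omega$. For $i\le\nu$, Lemma~\ref{lem:h}(a) gives $\V_i(x)-\V_i(\bar x)\ge3\kappa$. For the last two objectives, the difference is at least $\kappa(1-\tau)>\kappa/2$. This proves (a).

For (b), note that $j^*\le k+1$. Adding $d(x)$ increases $S$ by $1$ and $\tau$ by $6\sigma$, so the first three conditions of \eqref{eq:inv} hold with $k+1$ in place of $k$. By \eqref{eq:facts}, $\Phi_i$ increases by at most $3c_i$. The right-hand side of the last condition increases by $3(1+6\sigma)$ if $i=i^*$, and by $18\sigma$ otherwise. In both cases this is at least $3c_i$.
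\end{proof}

\begin{theorem}\label{thm:level}
Let $m\ge3$, $\sigma\le1/12$ and $\mu>0$. Let $\nu\le m-2$ and $R$ be positive integers with
\[
4^R\mu\le\min\Big\{\frac B{18},\ \frac{LD^2}{1800\,\nu}\Big\}.
\]
Then there are a problem in $\mathcal P(m,L,D,B)$ and a $\sigma$-solver for which every level-set method needs more than
\[
\frac1{43200}\cdot\frac{LD^2}{\sigma\mu}\min\Big\{\nu R,\frac1\sigma\Big\}
\]
iterations to output a $\mu$-solution, however many calls it makes in each iteration.
\end{theorem}
\begin{proof}
Take Example~\ref{ex:level} with $\kappa:=50\mu/(LD^2)$. The hypothesis gives $36\nu\kappa4^R\le1$. Repeat $\V_{\nu+1}$ to obtain $m$ objectives; this changes neither the gaps nor $u_0$.

We claim that after $k\le N$ iterations all answers lie in $\mathcal C_k$. Suppose that this holds for some $k<N$. Then $x_k\in\mathcal C_k$ and $\V(x_k)\preceq\V(x_0)$, so $x_k$ is regular by Lemma~\ref{lem:inv}(a). The first call of iteration $k$ has $z=x_k$ and returns $x_k+d(x_k)$. Inductively, every further call of this iteration starts on the segment $[x_k,x_k+d(x_k)]$ and returns the same point. This point lies in $\mathcal C_{k+1}$ by Lemma~\ref{lem:inv}(b), which proves the claim.

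After at most $N$ iterations, the output therefore lies in $\mathcal C_N$. By Lemma~\ref{lem:inv}(a), it is not a $(\kappa/2)$-solution. Finally, apply \eqref{eq:scale} with $D_0=5$. The value $\kappa/2$ becomes $\mu$, and the bound $9\kappa4^R$ becomes $18\mu4^R\le B$. At least $N+1>Q/(864\kappa\sigma)$ iterations are needed, which is the stated bound.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $m\ge3$, $\sigma\le1/12$, $72\mu\le B\le LD^2$ and $0<\mu\le10^{-4}LD^2/\min\{m,1/\sigma\}^2$. Let $N^*$ be the least number of calls within which some level-set method finds a $\mu$-solution for every problem in $\mathcal P(m,L,D,B)$ and every $\sigma$-solver. Then, with absolute implied constants,
\[
N^*=\Theta\Big(\frac{LD^2}{\sigma\mu}\min\Big\{m\Lambda,\frac1\sigma\Big\}\Big).
\]
\end{corollary}
\begin{proof}
Put $X:=B/\mu$ and $Y:=LD^2/\mu$. Since $\Lambda\le X\le Y$, the upper bound follows from Theorem~\ref{thm:upper} with $\beta=\frac14$ and the better of the two values of $J$.

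For the lower bound, let $\nu:=\min\{m-2,\lfloor1/\sigma\rfloor\}$. Let $R$ be the largest integer with
\[
4^R\le\min\Big\{\frac X{18},\ \frac Y{1800\nu}\Big\}.
\]
We have $\sqrt Y\ge100\nu$, so $Y/(1800\nu)\ge\sqrt Y/18>4$. Together with $X\ge72$, this shows that $R\ge1$ and $4^{R+1}>\sqrt X/18$. Hence $X<5184\cdot16^R$, and so $\Lambda\le12R$.

If $\nu=m-2$, then $\nu R\ge m\Lambda/36$. Otherwise $\nu R\ge1/(2\sigma)$. In both cases $\min\{\nu R,1/\sigma\}\ge\frac1{36}\min\{m\Lambda,1/\sigma\}$. Every iteration contains a call, so Theorem~\ref{thm:level} completes the proof.
\end{proof}

For example, fix $m=3$, $B=LD^2$ and $\sigma\le1/12$. For all sufficiently small $\mu$, the corollary gives $N^*=\Theta(LD^2/(\sigma^2\mu))$. The method of \cite{GF} is then optimal among level-set methods, up to a constant that depends only on $\beta$.

\subsection{Hull methods}

A hull method may restart the solver from any earlier answer and under any linearization. In the next example, every answer uses up part of a slack that bounds the gap for all linearizations at once.

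\begin{example}\label{ex:hull}
Let $\sigma\le\frac12$, let $\nu\ge1$ be an integer, and let $0<\kappa\le\frac18$. Put $Q:=\min\{\sqrt\nu,1/\sigma\}$ and $N:=\lfloor Q/(48\kappa\sigma)\rfloor$. For $v\in\R^{N+1}$, define $Pv\in\R^\nu$ by
\[
(Pv)_i:=\sum_{j\equiv i\ (\mathrm{mod}\ \nu)}v_j.
\]
The variable is $x=(\tau,v)$, the starting point is $x_0=0$, and
\[
\Omega:=\{x:\ \tau\ge0,\ v\succeq0,\ r(x)\ge0\},\qquad r(x):=1-\tau-\|Pv\|.
\]
The $\nu+2$ objectives are
\[
\V_i(x)=-\kappa\big(\tau+\sqrt\nu\,(Pv)_i\big)\quad(i\le\nu),\qquad
\V_{\nu+1}(x)=-\kappa\tau,\qquad
\V_{\nu+2}(x)=-\kappa\tau+\tfrac12\|v\|^2.
\]
Since $\|v\|\le\|Pv\|$ for $v\succeq0$, the diameter of $\Omega$ is at most $2$. No objective can fall more than $\kappa\sqrt\nu$ below its value at $x_0$.
\end{example}

If the $v$-part of $x$ has a zero coordinate, let $j^*$ be the first one and put
\begin{equation}\label{eq:S2}
\Or(x,z):=z+r(z)\big(\sigma,(1-\sigma)e_{j^*}\big).
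\end{equation}
Otherwise, let $\Or(x,z)$ be a point that attains $\Gamma(x;z)$.

\begin{lemma}\label{lem:valid2}
The map $\Or$ is a $\sigma$-solver for Example~\ref{ex:hull}.
\end{lemma}
\begin{proof}
The point \eqref{eq:S2} lies in $\Omega$ by the triangle inequality. By the choice of $j^*$, each of its gains over $z$ is at least $\sigma\kappa r(z)$. It therefore suffices to show that $c:=\Gamma(x;z)/\kappa$ is at most $r(z)$.

Write $z=(\tau,v)$, and let $(\tau',v')$ attain $\Gamma(x;z)$. The gain of $\V_{\nu+1}$ shows that $\zeta:=\tau'-\tau-c\ge0$. The gains of $\V_1,\dots,\V_\nu$ show that
\[
0\preceq Pv\preceq Pv'+\frac\zeta{\sqrt\nu}\mathbf 1.
\]
Hence $\|Pv\|\le\|Pv'\|+\zeta$. This means that $c\le\tau'+\|Pv'\|-\tau-\|Pv\|\le r(z)$.
\end{proof}

\begin{theorem}\label{thm:hull}
Let $m\ge3$, $\sigma\le1/2$ and $0<\mu\le LD^2/64$. Let $\nu\le m-2$ be a positive integer with $2\sqrt\nu\,\mu\le B$. Then there are a problem in $\mathcal P(m,L,D,B)$ and a $\sigma$-solver for which every hull method needs more than
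\[
\frac1{384}\cdot\frac{LD^2}{\sigma\mu}\min\Big\{\sqrt\nu,\frac1\sigma\Big\}
\]
calls to output a $\mu$-solution.
\end{theorem}
\begin{proof}
Take Example~\ref{ex:hull} with $\kappa:=8\mu/(LD^2)$, and repeat $\V_{\nu+1}$ to obtain $m$ objectives. By \eqref{eq:S2} and induction, every point available after $k\le N$ calls satisfies
\[
v_j=0\quad(j>k),\qquad(1-\sigma)\tau=\sigma\sum_jv_j.
\]
In particular, $\tau\le2\sigma\sqrt N\|v\|$.

Suppose that such a point $x$ satisfies $\V(x)\preceq\V(x_0)$. Then $\|v\|^2\le2\kappa\tau$, and so
\[
\|v\|\le4\kappa\sigma\sqrt N,\qquad\tau\le8\kappa\sigma^2N\le\frac16,\qquad\|v\|\le\sqrt{\kappa/3}<\frac14.
\]
Each coordinate of $Pv$ is a sum of at most $\lceil N/\nu\rceil$ nonzero terms. Hence
\[
\|Pv\|\le\big(\sqrt{N/\nu}+1\big)\|v\|<\frac{4\kappa\sigma N}{\sqrt\nu}+\frac14\le\frac13.
\]
Thus $r(x)>\frac12$. The point $x+(r(x),0)$ is feasible and lowers every objective by $\kappa r(x)$, so $u_0(x)>\kappa/2$.

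Finally, apply \eqref{eq:scale} with $D_0=2$. The value $\kappa/2$ becomes $\mu$, and the bound $\kappa\sqrt\nu$ becomes $2\sqrt\nu\,\mu\le B$. At least $N+1>Q/(48\kappa\sigma)$ calls are needed, which is the stated bound.
\end{proof}

If $m\ge\sigma^{-2}+2$ and $B\ge2\mu/\sigma$, we may take $\nu=\lfloor\sigma^{-2}\rfloor$ in Theorem~\ref{thm:hull}. In that case no hull method improves on the order $LD^2/(\sigma^2\mu)$. By Lemma~\ref{lem:basic}(a), Theorems~\ref{thm:level} and~\ref{thm:hull} remain valid if the condition $u_0(x)\le\mu$ is replaced by $\theta(x)\ge-\mu$.

\section*{Conclusion}

For level-set methods with at least three objectives, and in the parameter range of Corollary~\ref{cor:tight}, we determined the cost of solving the subproblems only to a relative accuracy $\sigma$. It multiplies the complexity $LD^2/\mu$ by a factor of order $\sigma^{-1}\min\{m\Lambda,\sigma^{-1}\}$. The method of Gebrie and Fukuda attains this order when $m\Lambda\ge1/\sigma$. Otherwise, it does so after one inner loop is added to its first step.

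Two questions are left open. Our lower bounds do not cover $m=2$. For general hull methods, our bounds leave the factor multiplying $LD^2/(\sigma\mu)$ between the orders $\min\{\sqrt m,1/\sigma\}$ and $\min\{m\Lambda,1/\sigma\}$. We therefore do not know whether warm starts help when $m$ is much smaller than $\sigma^{-2}$.

\begin{thebibliography}{99}
\bibitem{AFP1} Assun\c{c}\~ao, P.B., Ferreira, O.P., Prudente, L.F.: Conditional gradient method for multiobjective optimization. Comput. Optim. Appl. 78, 741--768 (2021)
\bibitem{AFP2} Assun\c{c}\~ao, P.B., Ferreira, O.P., Prudente, L.F.: A generalized conditional gradient method for multiobjective composite optimization problems. arXiv:2302.12912 (2023)
\bibitem{BC} Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
\bibitem{BPZ} Braun, G., Pokutta, S., Zink, D.: Lazifying conditional gradient algorithms. arXiv:1610.05120 (2016)
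\bibitem{FS} Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. 51, 479--494 (2000)
\bibitem{FW} Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. 3, 95--110 (1956)
\bibitem{Gab} Gabidullina, Z.R.: Adaptive conditional gradient method. J. Optim. Theory Appl. 183, 1077--1098 (2019)
\bibitem{GF} Gebrie, A.G., Fukuda, E.H.: Adaptive generalized conditional gradient method for multiobjective optimization. arXiv:2404.04174 (2024)
\bibitem{GGM} Gon\c{c}alves, D.S., Gon\c{c}alves, M.L.N., Melo, J.G.: Improved convergence rates for the multiobjective Frank--Wolfe method. arXiv:2406.06457 (2024)
\bibitem{GN} Guzm\'an, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31, 1--14 (2015)
\bibitem{Jaggi} Jaggi, M.: Revisiting Frank--Wolfe: projection-free sparse convex optimization. In: Proceedings of ICML (2013)
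\bibitem{LJSP} Lacoste-Julien, S., Jaggi, M., Schmidt, M., Pletscher, P.: Block-coordinate Frank--Wolfe optimization for structural SVMs. In: Proceedings of ICML (2013)
\bibitem{Lan} Lan, G.: The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550 (2013)
\bibitem{PNAJ} Pedregosa, F., N\'egiar, G., Askari, A., Jaggi, M.: Linearly convergent Frank--Wolfe with backtracking line-search. In: Proceedings of AISTATS (2020)
\bibitem{Sam} Sampaio, P.R.: Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550 (2025)
\bibitem{TFY} Tanabe, H., Fukuda, E.H., Yamashita, N.: New merit functions for multiobjective optimization and their properties. Optimization 73 (2024)
\end{thebibliography}

\end{document}
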